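# Communication cost of semi-supervised classification on the two-group joint stochastic block model: from belief propagation to arbitrary interactive protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint stochastic block model, a connectivity graph and an attribute graph can reveal the groups together although neither does alone. We study how many bits must pass between the two graphs for this to happen. We take two balanced groups, $n$ items, a comparable number of features and a fraction $\rho$ of training labels. Each edge has bias at most $\lambda$, and each graph is below its own detectability transition by a fixed margin. We prove that after $k$ bits of communication the squared correlation with the ground truth is at most $Ce^{Ck/n}(\rho+\lambda^{1/3}+n^{-1/2})$, for any number of rounds and any amount of computation. A linearized and quantized belief propagation matches this bound when the pair is above the joint transition by a fixed margin, $\lambda$ is at most a fixed power of $\rho$, and there are at least polylogarithmically many labels. For small $\rho$ the cost of beating a random guess by a constant is then $\Theta(n\log(1/\rho))$ bits. The lower bound also shows that approximating the top eigenvector of a sum of two matrices held by different parties takes $\Omega(n\log n)$ bits, even at constant gap and constant accuracy.

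## I. Introduction

Many learning tasks on networks come with two kinds of data: relations between items, and features of items. An algorithm that classifies the items has to combine them, and graph neural networks differ widely in how often they let the two interact.

Zhou, Li and Zhang [1] studied this task on the joint stochastic block model (JSBM) of [2], which consists of a connectivity graph $\mathbf A$ and a bipartite attribute graph $\mathbf F$. Their cavity calculation places the detectability transition at
$$c_1\lambda_A^2+c_2c_3\lambda_F^4=1 .$$
The condition is additive, so there is a region where both graphs are needed. There, belief propagation (BP) and its unrolled version BPGCN pass a vector between the graphs at every layer, and amplify a fraction $\rho$ of labels over about $\log(1/\rho)$ layers. The same paper also uses a much cheaper design, in which a perceptron reads the features and hands its output to the graph once. It closes by asking for further combinations of BPGCN with other architectures.

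In this study we ask how much of this traffic any design can save. We give the two graphs to two parties with unlimited computing power and count only the bits they exchange. The answer they seek has just $n$ bits, and each party can compute an exact posterior on its own graph, so $O(n)$ bits might seem enough.

For two balanced groups, with each graph below its own transition, we show that $\Theta(n)$ bits can improve the available signal by at most a constant factor, once that signal exceeds a floor set by the edge bias. If all average degrees are at least $d$, then beating a random guess by a constant requires
$$\Omega\big(n\log\min\{1/\rho,\ d\}\big)-O(n)$$
bits. Above the joint transition, a quantized linear BP attains this order when $d$ is at least a fixed power of $1/\rho$ and there are at least polylogarithmically many labels. This range includes sparse graphs with small constant $\rho$ and large constant degree. It also includes polynomial degree with $\rho=n^{-1/2}$, where the cost is $\Theta(n\log n)$.

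Additive thresholds have been proved for several models with two or more data sets [3–5], with no limit on communication. The closest lower bound is that of Simchowitz, El Alaoui and Recht [6]. They show that the overlap with the spike of a deformed Wigner matrix grows at most geometrically in the number of matrix-vector products. Limits on first-order methods [7] and on local streaming algorithms [8] also restrict the operations allowed. Our bound has the geometric form of [6], but the messages are arbitrary.

For arbitrary messages, the two-party bound for distributed graph clustering in [9] is of order $n$. The information-theoretic bounds of [10, 11] concern many parties that hold independent samples. An $\Omega(n\log n)$ bound was recently proved for worst-case graph connectivity with a constant number of rounds [12], and worst-case bounds from distributed computing were applied to graph neural networks in [13]. To our knowledge, no published bound for recovering a planted partition or spike between two parties exceeds order $n$ when the rounds are unrestricted.

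Our main tool is a random tree of posterior samples that branches along the transcript. Poisson cascades come from Ruelle [14], and the use of many replicas with prescribed overlaps from Subag [15]. Huang and Sellke [16] used trees of correlated runs to obstruct Lipschitz algorithms. Here the tree serves to share the cost of each part of the transcript among many replicas.

The paper is organized as follows. Sec. II defines the model and the protocols. Sec. III states the inequalities that relate overlap to information, and Sec. IV derives the lower bound from them. Sec. V turns BP into a matching protocol. Sec. VI draws consequences for other algorithms, and Sec. VII concludes. The lemmas are proved in the appendices.

## II. Joint stochastic block model with two holders

The item labels $\sigma\in\{\pm1\}^n$ and feature labels $\tau\in\{\pm1\}^m$ are independent and uniform. Write $x=(\sigma,\tau)$ and $N=n+m$. For a pair $e=\{u,v\}$ write $x_e=x_ux_v$.

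Given $x$, each pair is an edge independently with probability $p_e(1+\lambda_ex_e)$. Item–item pairs have $(p_e,\lambda_e)=(c_1/n,\lambda_A)$ and form $\mathbf A$. Item–feature pairs have $(p_e,\lambda_e)=(c_2/m,\lambda_F)$ and form $\mathbf F$. We put $c_3=c_2n/m$ and assume
$$0<p_e\le \tfrac12,\qquad \lambda:=\max_e|\lambda_e|<1 .$$
Each item belongs to the training set $\Omega$ independently with probability $\rho\ge0$. All parameters may depend on $n$. The strengths of the two graphs are
$$a=\frac{c_1\lambda_A^2}{1-c_1/n},\qquad b=\frac{c_2c_3\lambda_F^4}{(1-c_2/m)^2}.$$
For degrees $o(n)$, the transition of [1] is asymptotically $a+b=1$.

Throughout, $\eta\in(0,1)$ is fixed and $\eta\le m/n\le1/\eta$. The positive constants $C,c$ depend only on $\eta$ and may change from line to line. Logarithms are natural.

**Protocols.** One holder sees $\mathbf A$ and the other sees $\mathbf F$. Both know the parameters, $\Omega$ and the training labels, and they may use private and shared randomness. A $k$-bit protocol sends at most $k$ bits, one at a time, with the speaker determined by the common history. A designated holder then outputs $\hat\sigma\in\mathbb R^n$ with $\|\hat\sigma\|^2\le n$. For $\hat\sigma\in\{\pm1\}^n$, the overlap used in [1] is
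$$\mathcal O=\frac12+\frac{|\langle\hat\sigma,\sigma\rangle|}{2n}.$$

**Sources.** A *source* $X=(X_e)$ is any collection of edge indicators of the above kind, such as $\mathbf A$, $\mathbf F$ or their union. Let $Q$ be the law under which the $X_e$ are independent with means $p_e$. Then $P(X\mid x)=Q(X)\mathcal L_x(X)$, where
$$\mathcal L_x(X)=\prod_e(1+x_e\xi_e),\qquad \xi_e=\lambda_e\frac{X_e-p_e}{1-p_e}.$$
We have $|\xi_e|\le\lambda$ and $\mathbb E_Q\xi_e=0$. The variance $v_e=\mathbb E_Q\xi_e^2$ equals $a/n$ in $\mathbf A$ and $\sqrt{b/(nm)}$ in $\mathbf F$.

For two configurations define
$$W(x,x')=\frac{\langle\sigma,\sigma'\rangle^2}{n}+\frac{\langle\tau,\tau'\rangle^2}{m}.$$
Put $\theta=1-\eta/2$. We call a source *weak* if
$$\sum_e v_e\,x_ex'_e\le\frac\theta2\,W(x,x')\quad\text{for all }x,x'.\tag{1}$$

For the union of $\mathbf A$ and $\mathbf F$, the left side is at most $\frac12z^{\top}\mathbf Mz$, where
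$$z=\Big(\frac{\langle\sigma,\sigma'\rangle}{\sqrt n},\frac{\langle\tau,\tau'\rangle}{\sqrt m}\Big),\qquad \mathbf M=\begin{pmatrix}a&\sqrt b\\ \sqrt b&0\end{pmatrix}.$$
The top eigenvalue $s$ of $\mathbf M$ solves $s^2=as+b$. Hence $s^2\le a+b$ if $a+b\le1$, and $s^2\ge a+b$ if $a+b\ge1$. So the union is weak if $a+b\le1-\eta$. In the same way, $\mathbf A$ is weak if $a\le1-\eta$, and $\mathbf F$ is weak if $b\le1-\eta$.

## III. Bayesian inference from a transcript

In this section $X$ is a weak source and
$$\delta=\max\{\lambda^{1/3},N^{-1/2}\}.$$
We measure how much a distribution $\nu$ on $\{\pm1\}^N$ says about the labels by its root-mean-square overlap
$$q(\nu)=\Big(\frac1N\,\mathbb E_{x,x'\sim\nu}W(x,x')\Big)^{1/2}\in[0,1],$$
where $x$ and $x'$ are independent.

The first lemma extends the usual second-moment computation [17] to any number of replicas.

**Lemma 1.** *For all $x^1,\dots,x^r$,*
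$$\Lambda(x^1,\dots,x^r):=\log\mathbb E_Q\prod_{l\le r}\mathcal L_{x^l}\le\frac\theta2\sum_{l<l'}W(x^l,x^{l'})+N\lambda r^3e^{\lambda r}.$$
*The last term can be omitted when $r\le2$.*

The second says that the holder of a weak source gains overlap only in proportion to the information received from outside.

**Lemma 2.** *There is $C_0=C_0(\eta)\ge1$ such that every finite random variable $\Pi$, jointly distributed with $(x,X)$ in any way, satisfies*
$$N\,\mathbb E\,q\big(P(\cdot\mid X,\Pi)\big)\le C_0\big(I(x;\Pi\mid X)+N\delta\big).$$
*Moreover $N\,\mathbb E\,q(P(\cdot\mid X))^2\le C$.*

The third goes in the opposite direction. The difference $I(x;\Pi)-I(x;\Pi\mid X)$ measures the part of the information in $\Pi$ that is owed to $X$. Each block of $\varepsilon^2N$ bits contributes only about $\varepsilon N$ times the holder's overlap at that moment.

**Lemma 3.** *Let $0<\varepsilon\le1$. Let $\Pi_T$ be a random string of $T\ge1$ blocks of $\ell$ bits, jointly distributed with $(x,X)$ in any way. Suppose that $\ell+2\le\varepsilon^2N$ and $2(T+2)\le\delta^{-2}$. Write $\Pi_t$ for the first $t$ blocks and $q_t=q(P(\cdot\mid X,\Pi_t))$. Then*
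$$I(x;\Pi_T)-I(x;\Pi_T\mid X)\le2\varepsilon N\sum_{t=1}^T\mathbb E\,q_t+CT^3N\delta .$$

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B. A block may contain any number of changes of speaker, which is why the number of rounds plays no role below.

## IV. Lower bound for arbitrary protocols

**Theorem 1.** *Suppose $a,b\le1-\eta$. Then every $k$-bit protocol satisfies*
$$\mathbb E\,\frac{\langle\hat\sigma,\sigma\rangle^2}{n^2}\le C\,e^{Ck/n}\big(\rho+\lambda^{1/3}+n^{-1/2}\big).\tag{2}$$
*The same bound holds whenever the holders have two weak sources that are independent given $x$.*

Since $a,b\le1$, we have $\lambda^2\le1/\min\{c_1,\sqrt{c_2c_3}\}$. This gives the form of the bound quoted in the introduction.

*Proof.* Call the sources $X^1$ and $X^2$. By fixing the random bits we may assume that the protocol is deterministic.

Take $\varepsilon=1/(8C_0)$ and $\ell=\lfloor\varepsilon^2N\rfloor-2$. We may assume $\ell\ge\varepsilon^2N/2$, because (2) is trivial for bounded $N$. Encode the training data $Y$ in $2n$ bits and append the transcript. Pad the result with zeros to a string $\Pi_T$ of
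$$T=\lceil(2n+k)/\ell\rceil\le C(1+k/n)$$
blocks. If $2(T+2)>\delta^{-2}$, then $2^T\delta\ge1/2$ and (2) is again trivial. So Lemma 3 applies to every prefix $\Pi_t$.

Put $I_t=I(x;\Pi_t)$ and $I^u_t=I(x;\Pi_t\mid X^u)$. We claim that
$$I_t^u\le I_t,\qquad I^1_t+I^2_t\le I_t+\rho n .\tag{3}$$

Expand the three informations bit by bit with the chain rule. Fix the past bits $\pi$ and let $B$ be the next bit. The event that the past equals $\pi$ is an intersection of separate conditions on $Y$, $X^1$ and $X^2$; this is the rectangle property of protocols. These three variables therefore remain independent given $(x,\pi)$.

If holder $u$ sends $B$, then $I(x;B\mid X^u,\pi)=0$. Otherwise $B$ is independent of $X^u$ given $(x,\pi)$, and
$$I(x;B\mid X^u,\pi)=H(B\mid X^u,\pi)-H(B\mid x,\pi)\le I(x;B\mid\pi).$$
This gives the first part of (3). It also shows that a sent bit contributes no more to $I_t^1+I_t^2$ than to $I_t$, and that a bit of $Y$ contributes at most twice as much. As $I(x;Y)\le\rho n$, the second part follows.

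By (3),
$$I_t\le\rho n+(I_t-I_t^1)+(I_t-I^2_t).$$
Bound each difference by Lemma 3. Then bound each overlap by Lemma 2, using $I^u_j\le I_j$. Since $4\varepsilon C_0=1/2$, we obtain
$$I_t\le\frac12\sum_{j=1}^tI_j+Ct^3N(\rho+\delta).$$
The sums $\Sigma_t=\sum_{j\le t}I_j$ thus obey $\Sigma_t\le2\Sigma_{t-1}+Ct^3N(\rho+\delta)$. Hence
$$I_T\le\Sigma_T\le C\,2^TN(\rho+\delta).\tag{4}$$

Finally, let $\nu$ be the posterior of the holder who outputs. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\nu}\langle\hat\sigma,\sigma\rangle^2\le n\,\|\mathbb E_\nu\sigma\sigma^\top\|_F\le n\sqrt{nN}\,q(\nu).\tag{5}$$
Take expectations and apply Lemma 2, (3) and (4). ∎

## V. From belief propagation to a matching protocol

The two graphs meet only at the items. BP therefore needs to exchange, for each item, only the total field coming from each side. We linearize BP at the paramagnetic point, which gives the non-backtracking iteration [18]. We start it from the training labels as in [19], and round the exchanged numbers without bias as in [20].

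**Theorem 2.** *There are $C,c,c_*>0$, depending only on $\eta$, with the following property. Suppose that $a+b\ge1+\eta$, $a,b\le1/\eta$, $n\ge C$, and*
$$n^{-1}\log^{37}n\le\rho\le\tfrac12,\qquad \lambda\log^3(1/\rho)\le c .$$
*Then some protocol with at most $Cn\log(1/\rho)$ bits achieves $\mathbb E\,\mathcal O\ge\frac12+c_*$.*

Here $\sqrt{1+\eta}\le s\le C$. Let $L$ be the least even integer with $s^{L/2}\ge1/\rho$, so that $L\le C\log(1/\rho)$. Put $\Delta_t=\sqrt\rho\,s^{3t/4}$. Let $[g]_t$ denote $g$ rounded at random to one of the two nearest multiples of $\Delta_t$, with mean $g$.

Messages are indexed by all item–item and item–feature pairs, including non-edges. Initially $h^0_{u\to v}=\sigma_u$ for $u\in\Omega$, and $h^0_{u\to v}=0$ otherwise. For $t=1,\dots,L$ set
$$\begin{aligned}
g_i^{t,A}&=\sum_{j\ne i}\xi_{ij}h^{t-1}_{j\to i},& h^t_{i\to j}&=g_i^{t,A}-\xi_{ij}h^{t-1}_{j\to i}+[g_i^{t,F}]_t,\\
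g_i^{t,F}&=\sum_\mu\xi_{i\mu}h^{t-1}_{\mu\to i},& h^t_{i\to\mu}&=g_i^{t,F}-\xi_{i\mu}h^{t-1}_{\mu\to i}+[g_i^{t,A}]_t,\\
&&h^t_{\mu\to i}&=\sum_{j\ne i}\xi_{j\mu}h^{t-1}_{j\to\mu}.
\end{aligned}\tag{6}$$
In each layer only the $2n$ integers $[g]_t/\Delta_t$ are sent, each as a sign and a unary code.

The analysis rests on a moment estimate, proved in Appendix C. Put $\omega=L^{36}/n$. Under the assumptions of Theorem 2, $\omega\le\rho$.

**Lemma 4.** *Make the assumptions of Theorem 2. Let $1\le t\le L$, and let $\Gamma$ be a fixed set of non-backtracking walks of length $t$ from an item $i$ to items. Put*
$$D_j=\sigma_i\sigma_j\sum_{\gamma\in\Gamma\text{ ending at }j}\ \prod_{e\in\gamma}\xi_e ,$$
*where the product runs over the steps of $\gamma$. Then*
$$\sum_j\mathbb ED_j^2\le C(s^t+\omega s^{2t}),\qquad\sum_{j,j'}|\mathbb ED_jD_{j'}|\le Cs^{2t}.$$
*If $t$ is even and $\Gamma$ contains all such walks, then $\sum_j\mathbb ED_j\ge s^t/4$.*

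*Proof of Theorem 2.* Unroll (6), and let $X$ be $A$ or $F$. The quantity $\sigma_ig_i^{t,X}$ is a sum of two parts.

The first part is $\sum_{j\in\Omega}D_j$, where $\Gamma$ consists of the walks of length $t$ whose first step lies in $X$.

The second part is a linear combination of the rounding errors of layers $1\le u<t$. The error made on $g_j^{u,X'}$ has coefficient $\sigma_jD_j$. For this coefficient, $\Gamma$ consists of the walks of length $t-u$ whose first step lies in $X$ and whose last step does not lie in $X'$.

Given the data and all labels, the rounding errors are martingale differences, and those of layer $u$ have size at most $\Delta_u$. Also $\Omega$ is independent of the $D_j$. Since $\Delta_0^2=\rho$, Lemma 4 gives
$$\mathbb E(g_i^{t,X})^2\le C\rho^2s^{2t}+C\sum_{u=0}^{t-1}\Delta_u^2\big(s^{t-u}+\omega s^{2(t-u)}\big)\le C\big(\rho^2s^{2t}+\rho s^{3t/2}\big)\le C\Delta_t^2 .$$
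The middle step uses $\omega\le\rho$, and the last uses $\rho s^{t/2}\le s$. Each transmitted integer therefore costs $O(1)$ bits on average, and the expected total is at most $CnL$.

The holder of $\mathbf A$ forms $y_i=(g_i^{L,A}+[g_i^{L,F}]_L)/\Delta_L$. Then $\mathbb Ey_i^2\le C_1$ for a constant $C_1$, and Lemma 4 gives
$$\mathbb E\,\sigma_iy_i\ge\frac{\rho s^L}{4\Delta_L}\ge\frac14 .$$
Clip $y_i$ to $[-C_2,C_2]$ with $C_2=8C_1$. This changes the last expectation by at most $C_1/C_2=1/8$. Let $\hat\sigma_i$ be a random sign whose mean is the clipped value divided by $C_2$. Then $\mathbb E\,\sigma_i\hat\sigma_i\ge1/(8C_2)$.

To bound the length in the worst case, abort when it exceeds $32C_2$ times its mean. By Markov's inequality this lowers $\mathbb E\,\sigma_i\hat\sigma_i$ by at most $1/(16C_2)$. ∎

The two theorems split the detectable phase of [1] into two parts.

**Corollary 1.** *Suppose that $n\ge C$, $a,b\le1/\eta$, $n^{-1}\log^{37}n\le\rho\le c$ and $\lambda\le\rho^\eta$. The number of bits needed for $\mathbb E\,\mathcal O\ge\frac12+c_*$ is as follows.*

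| Region | Bits |
|---|---|
| $\max\{a,b\}\ge1+\eta$ | $0$ |
| $\max\{a,b\}\le1-\eta$ and $a+b\ge1+\eta$ | $\Theta(n\log(1/\rho))$ |
| $a+b\le1-\eta$ | no number suffices |

*Proof.* In the first region, the holder of the stronger graph runs (6) alone, with $\xi_e=0$ on the other graph.

In the second, $\rho+\lambda^{1/3}+n^{-1/2}\le3\rho^{\eta/3}$. So Theorems 1 and 2 match up to a constant factor.

In the third, the union of the two graphs is a weak source. Lemma 2 with $\Pi=Y$ and (5) bound the squared correlation of every estimator by $C(\rho+\delta)$. ∎

## VI. Comparing belief propagation with other algorithms

**Network architectures.** Consider a network of depth $L$ built from modules that read $\mathbf A$ and modules that read $\mathbf F$. Suppose that the two kinds exchange at most $w$ bits per item in each layer, and that the weights are either fixed in advance or trained by each side on what it has seen. The modules may be perceptrons, global attention layers or exact Bayesian solvers.

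In the middle region of Corollary 1, reaching overlap $\frac12+c_*$ requires
$$wL\ge c\log(1/\rho),$$
and (6) attains this total traffic up to a constant. In particular, handing over the output of a feature classifier once, at bounded precision, fails there for small $\rho$. The bound does not come from locality: it holds on dense graphs, where two layers already see every item.

**Spectral methods.** Theorem 1 also gives a bit-level counterpart of the query bound in [6].

**Corollary 2.** *Two parties hold symmetric $n\times n$ matrices $H_1,H_2$ with zero diagonal, other entries $\pm n^{-1/2}$, and norms at most $3$. The two largest eigenvalues of $H_1+H_2$ differ by at least $0.1$. Suppose that, on every such input, a protocol outputs with probability at least $2/3$ a unit vector within distance $0.1$ of a top unit eigenvector. Then it uses $\Omega(n\log n)$ bits.*

*Proof.* Take two connectivity graphs $\mathbf A^1,\mathbf A^2$, independent given $\sigma$, each with $p_e=1/2$ and $\lambda^2=0.9/n$. Take $m=n$ unused features. Both sources are weak with $\eta=0.1$. Put $(H_u)_{ij}=(2A^u_{ij}-1)/\sqrt n$ for $i\ne j$.

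Up to an error $o(1)$ in norm, $(H_1+H_2)/\sqrt2$ is a Wigner matrix with entries $O(n^{-1/2})$ and variance $1/n$, plus $\vartheta\sigma\sigma^\top/n$ with $\vartheta^2=1.8$. For such a matrix with $\vartheta>1$, the two largest eigenvalues tend in probability to $\vartheta+1/\vartheta$ and $2$. The squared inner product of the top eigenvector with $\sigma/\sqrt n$ tends to $1-\vartheta^{-2}$ [21, 22].

Here the limiting gap is $\sqrt2(\vartheta+1/\vartheta-2)>0.12$, and $\|H_u\|\le2+\sqrt{0.9}+o(1)$. So the promise holds with probability $1-o(1)$. Since $1-\vartheta^{-2}=4/9$, the output $\hat v$ satisfies $|\langle\hat v,\sigma\rangle|\ge\sqrt n/2$ with probability at least $2/3-o(1)$. Apply Theorem 1 with $\rho=0$ and $\hat\sigma=\sqrt n\,\hat v$. ∎

## VII. Conclusions

We have bounded what any algorithm can gain from a given amount of traffic between a graph and its features, when each is below its own transition. Under the assumptions of Corollary 1, the additive threshold of the JSBM has a price of $\Theta(n\log(1/\rho))$ bits. No choice of architecture, schedule or computing power improves on the layer-by-layer exchange of BP by more than a constant factor.

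Our results do not determine the cost at fixed degree as $\rho\to0$. There the lower bound stops growing at order $n\log(1/\lambda)$, because of the remainder term in Lemma 1. The leading constant and the case of more than two groups also remain open.

## Appendix A: Replicas of a weak source

Write $Z(X)=2^{-N}\sum_x\mathcal L_x(X)$. The law of $X$ is $ZQ$, and the posterior given $X$ is $\nu_0(x)=2^{-N}\mathcal L_x/Z$. Expectations without a subscript refer to the true model. For every positive function $G$ of $X$,
$$\mathbb E\log\frac GZ\le\log\mathbb E_QG,\qquad\mathbb E\log Z\ge0,\qquad\mathbb E(\log Z)_-\le1 .\tag{A1}$$
The first two follow from Jensen's inequality, and the third from $z(\log z)_-\le1$.

### Proof of Lemma 1

For a pair $e$, expand $\prod_l(1+x^l_e\xi_e)$ in powers of $\xi_e$. The coefficient of $\xi_e^j$ is at most $r^j/j!$ in absolute value, and $|\mathbb E_Q\xi_e^j|\le v_e\lambda^{j-2}$ for $j\ge2$. Hence
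$$\mathbb E_Q\prod_l(1+x_e^l\xi_e)\le1+v_e\sum_{l<l'}x_e^lx_e^{l'}+v_e\lambda r^3e^{\lambda r},$$
with no last term if $r\le2$. Use $\log y\le y-1$, sum over $e$, and apply (1). Taking $x=x'$ in (1) gives $\sum_ev_e\le N$. ∎

### Proof of Lemma 2

*Step 1: a stopped sequence of replicas.* Put $\theta'=(1+\theta)/2$, $\theta''=(1+\theta')/2$ and $\chi=(\theta'-\theta)/2$. For a sequence $x^1,x^2,\dots$ let
$$S_j=\sum_{l<l'\le j}W(x^l,x^{l'}).$$
If $S_j\le\beta N$, the Gram matrix $\mathbf G=(\langle\sigma^l,\sigma^{l'}\rangle/n)_{l,l'\le j}$ satisfies $\|\mathbf G-\mathbf I\|_F^2\le2\beta N/n$. The Gram matrix of the $\tau^l$ satisfies the same bound with $m$ in place of $n$. Fix $\beta=\beta(\eta)\in(0,1]$ so small that both matrices then have norm at most $\theta''/\theta'$.

In that case, for a uniform $\sigma$ and a standard Gaussian $g\in\mathbb R^j$, the inequality $\cosh y\le e^{y^2/2}$ gives
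$$\mathbb E_\sigma e^{\frac{\theta'}{2n}\sum_l\langle\sigma^l,\sigma\rangle^2}=\mathbb E_g\mathbb E_\sigma e^{\sqrt{\theta'/n}\,\sum_lg_l\langle\sigma^l,\sigma\rangle}\le\mathbb E_ge^{\frac{\theta'}2g^\top\mathbf Gg}\le(1-\theta'')^{-j/2}.$$
The same holds for $\tau$.

For $r\ge2$ define the stopping time
$$\hat r=\min\big\{r,\ \min\{j:S_j>\beta N\}\big\}.$$
Let $\mathbb E_0$ average over independent uniform replicas. Adding the replicas one at a time gives $\mathbb E_0e^{\theta'S_{\hat r}/2}\le e^{Cr^2}$.

Now put
$$U_r(X)=\mathbb E_0\Big[e^{\chi S_{\hat r}}\prod_{l\le\hat r}\mathcal L_{x^l}(X)\Big].$$
For $2\le r\le2/\delta$ we have $r\le2N\delta$, $\lambda r^2\le4\delta$ and $\lambda r\le2$. Lemma 1 therefore yields, for a constant $C'$,
$$\mathbb E_QU_r\le e^{C'rN\delta},\qquad\mathbb E_QU_2\le C .$$

For $r=2$ we always have $\hat r=2$. So Jensen's inequality gives
$$\chi Nq(\nu_0)^2+2\log Z\le\log U_2 .$$
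By (A1),
$$\chi N\,\mathbb E\,q(\nu_0)^2+\mathbb E\log Z\le C.$$
Both terms on the left are nonnegative. This proves the last assertion of the lemma, and also that $\mathbb E\log Z\le C$.

Define
$$E(X)=\log\Big(1+\sum_{2\le r\le2/\delta}U_r\,e^{-C'rN\delta}\Big).$$
Then (A1) gives $\mathbb E\,E(X)\le\log(1+2/\delta)+C\le CN\delta$.

*Step 2: change of measure.* Fix $X$ and any distribution $\nu$, and write $q=q(\nu)$. Draw the replicas independently from $\nu$. Jensen's inequality and Wald's identity give
$$\log U_r\ge\mathbb E_\nu\Big[\chi S_{\hat r}+\sum_{l\le\hat r}\log\frac{Z\nu_0(x^l)}{\nu(x^l)}\Big]=\chi\,\mathbb E_\nu S_{\hat r}-\mathbb E_\nu[\hat r]\,\big(D(\nu\|\nu_0)-\log Z\big),$$
where $D(\cdot\|\cdot)$ is relative entropy. Hence, for $2\le r\le2/\delta$,
$$\frac\chi r\,\mathbb E_\nu S_{\hat r}\le D(\nu\|\nu_0)+(\log Z)_-+C'N\delta+E(X).\tag{A2}$$

*Step 3: choice of $r$.* We have $W(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where
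$$\Phi(x)=(\sigma\sigma^\top/\sqrt n,\ \tau\tau^\top/\sqrt m).$$
Here $\|\Phi\|^2=N$ and $\|\mathbb E_\nu\Phi\|^2=Nq^2$. So the function $\overline W(x)=\mathbb E_{x'\sim\nu}W(x,x')$ lies in $[0,Nq]$ and has $\nu$-mean $Nq^2$. Since $S_j$ is nondecreasing,
$$\mathbb E_\nu S_{\hat r}=\sum_{l<l'\le r}\mathbb E_\nu\big[\overline W(x^l)\,\mathbf 1\{S_{l'-1}\le\beta N\}\big].$$

Suppose $q\ge\delta$, and take $r=\max\{2,\lfloor\beta/(4q)\rfloor\}\le2/\delta$. If $r=2$, the indicator equals one. Otherwise $rq\le\beta/4$, and
$$\mathbb E_\nu[S_{l'-1}\mid x^l]\le N(rq+r^2q^2)\le\beta N/2 .$$
By Markov's inequality, the indicator then has conditional mean at least $1/2$.

In both cases $r-1\ge(r+1)/3\ge\beta/(12q)$. Therefore
$$\frac1r\,\mathbb E_\nu S_{\hat r}\ge\frac{r-1}4Nq^2\ge\frac\beta{48}Nq .$$
Combining this with (A2) gives
$$Nq(\nu)\le C\big(D(\nu\|\nu_0)+(\log Z)_-+N\delta+E(X)\big).$$
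This inequality is trivially true when $q<\delta$ as well. Take $\nu=P(\cdot\mid X,\Pi)$ and average, using $\mathbb E\,D(\nu\|\nu_0)=I(x;\Pi\mid X)$. ∎

## Appendix B: A cascade of replicas along the transcript

We prove Lemma 3. Define the weights
$$w_0=\frac1\delta,\qquad w_t=\frac{\varepsilon}{q_t+\delta}\le w_0\quad(1\le t\le T).$$
The weight $w_t$ is a function of $(X,\Pi_t)$.

*Step 1: the cascade.* Draw $X$ from the model and, given $X$, grow a random tree.

- The root has level $0$ and carries the empty string.
- Consider a node at level $t<T$ with string $\pi$. Independently for each block $B$ of positive conditional probability, it has a Poisson number of children with string $\pi B$. The mean of this number is
$$P(B\mid X,\pi)\,\frac{w_t(\pi)}{w_{t+1}(\pi B)} .$$
- A node at level $T$ with string $\pi$ has a Poisson number of children with mean $w_T(\pi)$. We call these children *leaves*. Each carries $\pi$ and an independent sample from $P(\cdot\mid X,\pi)$.

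Let $(\pi^l,x^l)$, $l=1,\dots,K$, be the data at the leaves. Let $\mathcal S$ be the *skeleton*, that is, the ordered tree with its strings but without the samples.

The means telescope. Given $X$, the expected number of level-$t$ nodes with string $\pi$ is $w_0P(\pi\mid X)/w_t(\pi)$. The leaves below one such node have mean measure $w_t(\pi)$ times the law of $(\Pi_T,x)$ given $(X,\pi)$.

The children of a node, with their subtrees, form a Poisson process. So the ordered pairs of distinct leaves whose last common ancestor is that node have the product of two such mean measures. Hence, for every function $\phi$,
$$\mathbb E\sum_l\phi(X,\pi^l,x^l)=w_0\,\mathbb E\,\phi(X,\Pi_T,x),\qquad\mathbb E\sum_{l\ne l'}W(x^l,x^{l'})=w_0N\sum_{t=0}^T\mathbb E[w_tq_t^2].\tag{B1}$$

The skeleton has a prefix code with two bits per node for the shape, and $\ell$ more bits for each node at levels $1,\dots,T$. Since $\mathbb EK=w_0\ge1$,
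$$H(\mathcal S)\le w_0\Big((\ell+2)\sum_{t=1}^T\mathbb E\frac1{w_t}+4\Big).\tag{B2}$$

*Step 2: the number of leaves.* Give the leaves level $T+1$ and weight $w_{T+1}=1$. Put $y_{T+1}=1/(T+2)$ and $y_t=e^{y_{t+1}}-1$. We claim that, given $X$, the number $K'$ of leaves in the subtree of a level-$t$ node satisfies
$$\log\mathbb E\,e^{\delta K'/(T+2)}\le y_tw_t/w_0 .$$

This is an equality at a leaf. For the inductive step, the exponential formula for Poisson processes and the convexity of $e^y-1$ bound the left side by
$$\sum_BP(B\mid X,\pi)\frac{w_t}{w_{t+1}}\big(e^{y_{t+1}w_{t+1}/w_0}-1\big)\le\frac{w_t}{w_0}\big(e^{y_{t+1}}-1\big).$$
At $t=T$ the sum has a single term of probability one.

The inequality $e^y-1\le y/(1-y)$, valid for $y<1$, gives $1/y_t\ge1/y_{t+1}-1$. So $y_0\le1$, and $\mathbb E\,e^{\delta K/(T+2)}\le e$. By assumption $\lambda\le\delta^3\le\delta/(2(T+2))$. Therefore
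$$\lambda\,\mathbb E\big[K^3e^{\lambda K}\big]\le C\lambda T^3\delta^{-3}\le CT^3.\tag{B3}$$

*Step 3: the entropy inequality.* Take
$$\phi(X,\pi,x)=\log\frac{P(x\mid\pi)\,\mathcal L_x(X)}{P(x\mid X,\pi)} .$$
Since $\mathcal L_x=Z\,P(x\mid X)/P(x)$, we have
$$\mathbb E\phi=I(x;\Pi_T)-I(x;\Pi_T\mid X)+\mathbb E\log Z .\tag{B4}$$

For each fixed skeleton $S$ define
$$G_S(X)=\sum_{x^1,\dots,x^K}e^{-\Lambda(x^1,\dots,x^K)}\prod_{l\le K}P(x^l\mid\pi^l)\,\mathcal L_{x^l}(X),$$
with $G_S=1$ if $K=0$. The factors $P(x^l\mid\pi^l)$ do not depend on $X$. So the definition of $\Lambda$ gives $\mathbb E_QG_S=1$.

Given $(X,\mathcal S)$, the samples are independent with laws $P(\cdot\mid X,\pi^l)$. Conditional Jensen's inequality therefore yields
$$\mathbb E\Big[\sum_l\phi(X,\pi^l,x^l)-\Lambda(x^1,\dots,x^K)\Big]\le\mathbb E\log G_{\mathcal S}(X).$$

Let $P(S)$ be the unconditional law of the skeleton, and put $G=\sum_SP(S)G_S$. Then $G_{\mathcal S}\le G/P(\mathcal S)$ and $\mathbb E_QG=1$. By (A1),
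$$\mathbb E\log G_{\mathcal S}(X)\le H(\mathcal S)+\mathbb E\log Z .$$

Combine the last two inequalities with (B1) and (B4). As $w_0\ge1$ and $\mathbb E\log Z\ge0$, we get
$$w_0\big(I(x;\Pi_T)-I(x;\Pi_T\mid X)\big)\le\mathbb E\Lambda+H(\mathcal S).$$
Now insert Lemma 1 and (B1)–(B3), and divide by $w_0$:
$$I(x;\Pi_T)-I(x;\Pi_T\mid X)\le\frac{N\,\mathbb Eq_0^2}{4\delta}+\sum_{t=1}^T\mathbb E\Big[\frac N4w_tq_t^2+\frac{\varepsilon^2N}{w_t}\Big]+CT^3N\delta+4 .$$
By Lemma 2, the first term is at most $C/\delta\le CN\delta$. By the choice of $w_t$, each bracket is at most $2\varepsilon Nq_t+N\delta$. ∎

## Appendix C: Moments of non-backtracking walks

We prove Lemma 4 by the standard method of contracting vertices of degree two; see for example [23]. Put $R=(2L+1)^3$. With suitable constants in Theorem 2, we have $R\lambda\le1/2$, and $R^{12}/n$ is as small as we need.

*Edge moments.* Condition on $x$ and put $\zeta_e=x_e\xi_e$. These variables are independent, and $D_j=\sum_\gamma\prod_{e\in\gamma}\zeta_e$. From $\mathbb E[\zeta_e^r\mid x]=\mathbb E_Q[\zeta_e^r(1+\zeta_e)]$ we get
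$$\mathbb E[\zeta_e\mid x]=v_e,\qquad\big|\mathbb E[\zeta_e^r\mid x]\big|\le(1+\lambda)\lambda^{r-2}v_e\quad(r\ge2).$$

Consider two walks of length $t$ from $i$, with union graph $\mathcal H$. Suppose they use the edge $e$ a total of $r_e$ times, and put $f=\sum_e(r_e-2)_+$. Since $(1+\lambda)^{2t}\le3$, the expectation of their product is at most $3\lambda^f\prod_{e\in\mathcal H}v_e$ in absolute value.

*Sums over paths.* Let $\mathbf V$ be the $N\times N$ matrix equal to $a/n$ on the item block, including its diagonal. It equals $\sqrt{b/(nm)}$ between items and features, and $0$ on the feature block. On the span of the two normalized block indicators it acts as $\mathbf M$, and it vanishes on the orthogonal complement. So the row sums of $\mathbf V^r$ are at most $Cs^r$. This bounds the sum of $\prod v_e$ over all paths of length $r$ from a given vertex.

*Pairs without a cycle.* If $\mathcal H$ is a tree, both walks are paths. They agree for some number $r$ of steps and are disjoint afterwards. Such pairs contribute at most $Cs^{2t-r}$, and they have a common endpoint only when $r=t$. They therefore contribute at most $Cs^t$ to the first sum of the lemma, and at most $Cs^{2t}$ to the second.

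*Pairs with a cycle.* Suppose $\mathcal H$ has $g\ge1$ independent cycles. Mark $i$, the two endpoints, and all vertices of degree at least three. Only the first three can have degree one, and $\sum_v(\deg v-2)=2g-2$. So there are at most $2g+4$ marked vertices, and they cut $\mathcal H$ into at most $3g+3$ segments.

A non-backtracking walk traverses whole segments. The two walks thus make at most $6g+6+f$ traversals in all.

Number the vertices in order of first appearance, and call the resulting pair of sequences the *shape*. Given the earlier traversals, the next one is determined by its length and by the numbers of its second and last vertices. Indeed, an old segment is determined by its first edge, and the inner vertices of a new segment are all new. So there are at most $R^{6g+6+f}$ shapes with given $g$ and $f$.

For one shape, delete $g$ edges to leave a spanning tree. Each deleted edge has $v_e\le C/n$. The tree has at most $2g+2$ leaves besides $i$. It is therefore a union of at most $2g+2$ edge-disjoint paths, each starting at $i$ or on an earlier path. The sum of $\prod_{e\in\mathcal H}v_e$ over all pairs of this shape is then at most $C^{g+1}n^{-g}s^{2t}$.

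All pairs with a cycle together contribute at most
$$s^{2t}\sum_{g\ge1}\sum_{f\ge0}C^{g+1}R^{6g+6}n^{-g}(R\lambda)^f\le\frac{CR^{12}}n\,s^{2t}\le C\omega s^{2t}.$$
This proves both second-moment bounds.

*The mean.* The same count for a single walk shows that the walks containing a cycle contribute at most $C\omega s^t$ in absolute value. Each self-avoiding walk contributes exactly $\prod v_e$.

For any given sequence of vertex types, a fraction at least $(1-L/\min\{n,m\})^L$ of the vertex sequences from $i$ is self-avoiding. This fraction tends to one as $n\to\infty$. The sum over all vertex sequences that end at an item is $(\mathbf M^t)_{11}$.

The top eigenvector of $\mathbf M$ is proportional to $(s,\sqrt b)$, and $s^2\ge b$. For even $t$ this gives
$$(\mathbf M^t)_{11}\ge\frac{s^2}{s^2+b}\,s^t\ge\frac{s^t}2 .$$
Hence $\sum_j\mathbb ED_j\ge s^t/4$ once $n\ge C$. ∎
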